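# Exact minimax constants for classification under polynomial entropy and margin assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Audibert's chaining theorem gives the order of the excess risk for a model with entropy exponent $q$ and margin exponent $\kappa$. We determine the exact leading constant when $0\le q<1$ and $1<\kappa<\infty$, and when $q=1$ and $1<\kappa\le\infty$. The worst case is taken over all models and distributions satisfying the assumptions, and the least favourable model may depend on the sample size. The constant is attained by a randomized estimator which is given one suitable net of the model, but neither the marginal distribution nor the parameters of the assumptions. This estimator comes from the minimax theorem and is not claimed to be computationally efficient. For $q<1$ and $1<\kappa<\infty$, empirical risk minimization on such nets loses a factor of at least $2^{\kappa(1-q)/(2\kappa-1+q)}$ in the worst case.

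**Contents.** 1. Setup and notations. 2. Known information bounds. 3. Exact risk under complexity and margin assumptions. 4. Trees of distributions. 5. Proofs.

## 1. Setup and notations

The data $(X_i,Y_i)_{i=1}^N$ are independent with common law $\mathbb P$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y$ is finite. A classifier is a measurable map $f:\mathcal X\to\mathcal Y$, and its risk is $R(f)=\mathbb P[Y\ne f(X)]$. A model $\mathcal F$ is a set of classifiers. As in [1], we suppose that $R$ has a minimizer $\tilde f$ on $\mathcal F$, and we put
$$\Delta R(f)=R(f)-R(\tilde f),\qquad \mathbb P_{f,f'}=\mathbb P[f(X)\ne f'(X)].$$

A $u$-net of a set $\mathcal S$ of classifiers is a set of classifiers within $\mathbb P_{\cdot,\cdot}$-distance $u$ of every element of $\mathcal S$. The smallest log-cardinality of a $u$-net is $H(u,\mathcal S)$. Whenever a prior $\pi$ on $\mathcal F$ is used, $(f,x)\mapsto f(x)$ is assumed jointly measurable.

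The expectation $\mathbb E$ includes the randomization of the estimators. We write $\nu h=\int h\,d\nu$, $\mathrm{KL}$ for relative entropy and $I$ for mutual information. The letter $C$ stands for a universal constant.

Section 2 collects the tools. Section 3 states the results and compares them with earlier work. Section 4 describes the distributions used for the lower bounds, and Section 5 contains the proofs.

## 2. Known information bounds

For a probability $\nu$ and a bounded function $h$, the Donsker–Varadhan formula is
$$\log\nu e^h=\max_\rho\{\rho h-\mathrm{KL}(\rho,\nu)\}.\tag{2.1}$$
Let $g(\beta)=(e^\beta-1-\beta)/\beta^2$. For $0<\beta\le1$, we have $2g(\beta)\le1+\beta$ and
$$e^y\le1+y+g(\beta)y^2\qquad(y\le\beta).\tag{2.2}$$

Let $\psi$ map a finite set $\mathcal S$ into a Euclidean space, and let $\nu$ be a finitely supported probability on that space. Define
$$d(f,f')=\|\psi(f)-\psi(f')\|^2,\qquad L_f(t)=-\log\int e^{-t\|y-\psi(f)\|^2}\nu(dy).\tag{2.3}$$
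For a random element $A$ of $\mathcal S$ and an independent standard Brownian motion $B$, put
$$W_s=s\psi(A)+B_s,\qquad D(s)=\mathbb E\big\|\psi(A)-\mathbb E[\psi(A)\mid W_s]\big\|^2.$$

**Lemma 2.1.**

1. *If $B$ is independent of $(A,U)$, the conditional law of $(A,U)$ given $(W_t)_{t\le s}$ depends only on $W_s$. In particular, $D$ is nonincreasing and $I(U;W_s)$ is nondecreasing.*
2. *(Guo, Shamai and Verdú [7].) We have $\frac{d}{ds}I(A;W_s)=D(s)/2$.*
3. *We have $I(A;W_s)\le\mathbb E L_A(s/2)$.*

*Proof.* The first statement holds because the Brownian bridge on $[0,s]$ is independent of $(A,U,W_s)$.

The third is Barron's resolvability bound [4]. Let $Q_y$ be the Gaussian law with mean $sy$ and covariance $s\,\mathrm{Id}$, and let $\bar Q=\int Q_y\,\nu(dy)$. Then $I(A;W_s)\le\mathbb E\,\mathrm{KL}(Q_{\psi(A)},\bar Q)$. Applying (2.1) to the density of $\bar Q$ gives, for every $\rho$,
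$$\mathrm{KL}(Q_{\psi(f)},\bar Q)\le\mathrm{KL}(\rho,\nu)+\frac s2\int\|y-\psi(f)\|^2\rho(dy).$$
The minimum of the right side is $L_f(s/2)$. □

## 3. Exact risk under complexity and margin assumptions

### 3.1. The assumptions and the known rates

Let $h_0(u)=\log(e/u)$, and $h_q(u)=u^{-q}$ for $q>0$. Fix $C',C''>0$. We keep the names used in [1].

**(CA1)** $H(u,\mathcal F)\le C'h_q(u)$ for $0<u\le1$.

**(MA2)** $\mathbb P_{f,\tilde f}\le C''[\Delta R(f)]^{1/\kappa}$ for $f\in\mathcal F$, with the convention $t^0=1$.

We work in the range
$$\{0\le q<1,\ 1<\kappa<\infty\}\ \cup\ \{q=1,\ 1<\kappa\le\infty\}.\tag{3.1}$$
Define
$$x_N=\begin{cases}
\left(\dfrac{C'C''}{2\kappa-1}\,\dfrac{\log N}{N}\right)^{\frac{\kappa}{2\kappa-1}}&\text{if }q=0,\\[3mm]
\left(\Big(\dfrac2q\Big)^{q}\dfrac{(1+q)^{1+q}}{(1-q)^2}\,\dfrac{C'(C'')^{1-q}}{N}\right)^{\frac{\kappa}{2\kappa-1+q}}&\text{if }0<q<1,\\[3mm]
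\Big(1-\dfrac1\kappa\Big)\sqrt{\dfrac{C'}2}\,\dfrac{\log N}{\sqrt N}&\text{if }q=1.
\end{cases}$$

Under (CA1) and (MA2), Theorem 3.10 of [1] bounds the excess risk of empirical risk minimization on a suitable net by an unspecified multiple of $x_N$. That paper proves this order optimal, up to logarithms when $q\in\{0,1\}$.

The polynomial rate originates with Mammen and Tsybakov [15, 18]. General localized bounds were obtained by Massart and Nédélec [16] and Koltchinskii [10], and adaptive versions by Lecué [13]. These results do not identify the leading constant.

### 3.2. The exact constant

**Theorem 3.1.** *With every $N$ and every finite set $\mathcal N$ of classifiers, one can associate a randomized estimator $\hat f$ with values in $\mathcal N$ such that the following holds.*

*Assume (3.1), (CA1) and (MA2). Let $u_N=o(x_N)$ and $l_N=o(Nx_N)$. If $\mathcal N\subset\mathcal F$ is a $u_N$-net of $\mathcal F$ with $\log|\mathcal N|\le l_N$, then*
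$$\mathbb E\Delta R(\hat f)\le(1+o(1))\,x_N.$$
*The $o(1)$ depends only on $q,\kappa,C',C''$ and the two sequences.*

*Proof.* See Section 5.1. □

Such nets exist. For $u_N=N^{-1/(1+q)}$, there is a $u_N$-net inside $\mathcal F$ with log-cardinality at most $C'h_q(u_N/2)$.

**Theorem 3.2.** *Assume (3.1) and let $0<\zeta<1$. For every large $N$, there are a finite binary model $\mathcal F$ and a finite set $\mathcal P$ of distributions satisfying (CA1) and (MA2) such that every estimator, randomized or not and with values in $\mathcal F$ or not, satisfies*
$$\max_{\mathbb P\in\mathcal P}\mathbb E\Delta R(\hat f)\ge\zeta x_N.$$
*The distributions in $\mathcal P$ share their marginal on $\mathcal X$, and each has a Bayes classifier in $\mathcal F$.*

*Proof.* See Section 5.2. □

Thus $x_N$ is the exact asymptotic minimax risk under the two assumptions. In particular, the logarithms in [1, Theorem 3.10] are necessary throughout (3.1). Knowing the marginal, or knowing that the model contains a Bayes classifier, does not improve the constant.

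*Remark 3.1.* Theorem 3.10 of [1] also gives rates outside (3.1), and under a two-sided margin assumption. We do not determine the constants in those cases. Like the hypercubes of [1], our least favourable models depend on $N$.

*Remark 3.2.* For VC classes, Kontorovich and Pinelis [11] give exact lower bounds without a margin assumption, and Hanneke, Wang and Xu [8] treat the logarithmic gap under Tsybakov noise. Those are different problems, since (CA1) does not bound the VC dimension even for $q=0$.

### 3.3. Empirical risk minimization on nets

A better analysis of the estimator of [1] would not give Theorem 3.1.

**Theorem 3.3.** *Let $0\le q<1$, $1<\kappa<\infty$, $0<\zeta<1$ and $u_N=O(x_N)$. For every large $N$, there are a distribution and a model satisfying (CA1), (MA2) and $\log|\mathcal F|=o(Nx_N)$ such that every empirical risk minimizer $\hat f$ over any $u_N$-net contained in $\mathcal F$ satisfies*
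$$\mathbb E\Delta R(\hat f)\ge\zeta\,2^{\frac{\kappa(1-q)}{2\kappa-1+q}}\,x_N.$$

*Proof.* See Section 5.3. □

### 3.4. Chaining

Theorem 3.1 rests on the following inequality, which needs no assumption on $\mathbb P$. For a finite family $\mathcal S$ of classifiers and $f\in\mathcal S$, consider either
$$\Lambda_f(t)=\inf_{u>0}\big\{H(u,\mathcal S)+2\log[H(u,\mathcal S)+2]+1+tu\big\},\tag{3.2}$$
or, for a given prior $\pi$,
$$\Lambda_f(t)=-\log\pi\exp(-t\,\mathbb P_{\cdot,f}).\tag{3.3}$$

**Theorem 3.4.** *Let $0<\alpha\le\beta\le\gamma\le1/8$ and $n\ge1$. For each of the two choices of $\Lambda$, there is a randomized estimator $\hat f\in\mathcal S$, based on $n$ observations, such that for every $\mathbb P$ and every $f\in\mathcal S$,*
$$\mathbb ER(\hat f)-R(f)\le(1+8\gamma)\left\{\frac\alpha4\,\mathbb E\mathbb P_{\hat f,f}+\frac1n\int_\alpha^\beta\Lambda_f\Big(\frac{n\varepsilon^2}2\Big)\frac{d\varepsilon}{\varepsilon^2}+\frac{\log|\mathcal S|}{n\beta}\right\}+\frac{C\log(2n|\mathcal S|)}{\gamma^2n}.$$
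*Its construction uses only $\mathcal S,n,\alpha,\beta,\gamma$, and also $\pi$ in case (3.3).*

*Proof.* See Section 5.4. □

The choice (3.3) allows (CA1) to be replaced by a condition on the prior mass of the balls centred at $\tilde f$ alone.

**Theorem 3.5.** *Assume (3.1), (MA2) and*
$$\pi(\mathbb P_{\cdot,\tilde f}\le u)\ge e^{-C'h_q(u)}\qquad(0<u\le1).\tag{3.4}$$
*A randomized estimator constructed from $N,\pi,q,C'$ satisfies $\mathbb E\Delta R(\hat f)\le(1+o(1))x_N$. The constant is again exact: the model in Theorem 3.2 carries a prior satisfying (3.4) for all $\mathbb P\in\mathcal P$.*

*Proof.* See Section 5.5. □

*Remark 3.3.* Several ideas in the proof of Theorem 3.4 are borrowed.

- The information analysis of posterior sampling is due to Russo and Van Roy [17]. For its combination with the minimax theorem, see [12].
- Chaining was combined with PAC-Bayesian bounds in [2], with mutual information in [3], with noisy observations in [20], and with posterior sampling in [6].
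- Liu [14] and Zadik [19] relate Gaussian suprema to integrals of rate–distortion functions and of estimation errors. The constants in such Gaussian comparisons are studied in [21, 22].

The additional device used here is to let the strength of the auxiliary Gaussian observation decrease linearly as data arrive. The derivative of one mutual information then equals the sum of the two costs incurred at each scale, so that no constant is lost.

## 4. Trees of distributions

We replace the hypercubes of [1] by sparse trees, which are planted analogues of Derrida's generalized random energy model [5].

**Definition 4.1.** Fix $0<\gamma\le1/8$, masses $m_1,\dots,m_K>0$, signals $0<b_1\le\dots\le b_K\le\gamma$, and positive integers $M_1,\dots,M_K$. Put
$$\delta_k=\sum_{j>k}m_j,\qquad G=(1-\gamma)\sum_{k=1}^Km_kb_k,$$
and assume $\delta_0\le\gamma/2$.

A *node* of depth $k\in\{0,\dots,K\}$ is an element of $\prod_{j\le k}\{1,\dots,M_j\}$. A *leaf* is a node of depth $K$. The prefix of length $k$ of a node $v$ is written $v|k$.

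The input space is the disjoint union of $\mathcal X_0=[0,1]$ and $\mathcal X_1,\dots,\mathcal X_K$. A point of $\mathcal X_k$ is a binary vector $(\xi_v)$ indexed by the nodes of depth $k$. The marginal $\mu$ gives mass $m_k/\gamma$ to $\mathcal X_k$, where the coordinates are independent Bernoulli$(\gamma)$ variables. The remaining mass is uniform on $\mathcal X_0$.

For a node $v$, let $f_v=\xi_{v|k}$ on $\mathcal X_k$ for $1\le k\le\operatorname{depth}(v)$, and $f_v=0$ elsewhere. The model consists of all the $f_v$.

For a leaf $\sigma$, let $\theta_\sigma=b_k(\xi_{\sigma|k}-\gamma)$ on $\mathcal X_k$ and $\theta_\sigma=0$ on $\mathcal X_0$. Under $\mathbb P_\sigma$, the marginal is $\mu$, the label is $0$ on $\mathcal X_0$, and elsewhere
$$\mathbb P_\sigma(Y=1\mid X)=\frac{1+\theta_\sigma(X)}2.$$
The distribution $\mathbb P_0$ is obtained by replacing $\theta_\sigma$ with $0$.

**Lemma 4.1.**

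1. *The function $f_\sigma$ is a Bayes classifier for $\mathbb P_\sigma$. If $2\delta_0\le C''G^{1/\kappa}$, then (MA2) holds.*
2. *Suppose that $\log(K+2)\le C'h_q(2\delta_0)$ and*
$$\log(K+2)+\sum_{j\le k}\log M_j\le C'h_q(\delta_{k-1})\qquad(1\le k\le K).$$
*Then (CA1) holds, and one prior satisfies (3.4) for all $\sigma$.*
3. *Suppose that $\gamma N\ge1$ and, for some $s\ge0$,*
$$\sum_{j\le k}\log M_j\ge s+(1+\gamma)^3\frac N2\sum_{j\le k}m_jb_j^2\qquad(1\le k\le K).$$
*Let $\chi=Ke^{-\gamma s}/\gamma$, and let $\mathbb M_N$ be the uniform mixture of the $\mathbb P_\sigma^{\otimes N}$. Then $\mathrm{KL}(\mathbb M_N,\mathbb P_0^{\otimes N})\le\chi$, and every estimator satisfies*
$$\max_\sigma\mathbb E_\sigma\Delta R(\hat f)\ge G-\sqrt{\frac{2\delta_0\chi}{\gamma^2N}}.$$

*Proof.* See Section 5.6. □

## 5. Proofs

We first introduce two functions common to the upper and lower bounds. For $q<1$, define $\omega(\delta)>0$ by
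$$\omega(\delta)^2=\frac{2C'\delta\log N}{(2\kappa-1)N}\quad(q=0),\qquad \omega(\delta)^2=\frac{2C'(1+q)^{1+q}\,\delta^{1-q}}{q^q(1-q)^2N}\quad(0<q<1).$$
With $y_N=2^{\kappa(1-q)/(2\kappa-1+q)}x_N$, we have
$$x_N=\omega(C''x_N^{1/\kappa}/2),\qquad y_N=\omega(C''y_N^{1/\kappa}).\tag{5.1}$$

For $0<q\le1$, put
$$w=\frac{q\delta}{1+q},\qquad b_\delta(t)=\sqrt{\frac{2qC'}N}\,(t\wedge w)^{-(1+q)/2}.$$
Then
$$\frac N2\int_t^\delta b_\delta^2\le C't^{-q}\qquad(0<t\le\delta).\tag{5.2}$$
Indeed, equality holds for $t\le w$, while for $t>w$ the left side is the tangent at $w$ to the convex function on the right. For $0<q<1$, integration gives
$$\int_0^\delta b_\delta=\frac{\delta\,b_\delta(\delta)}{1-q}=\omega(\delta).\tag{5.3}$$

### 5.1. Proof of Theorem 3.1

#### 5.1.1. First step: known parameters

Fix $0<\gamma_0\le1/16$. Let $n\sim N$ and $\beta=\gamma\in[\gamma_0/2,\gamma_0]$. Apply Theorem 3.4 with (3.2), with $\mathcal S=\mathcal N$, and with an $f$ such that $\mathbb P_{f,\tilde f}\le u_N$.

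Write $x=\mathbb E\Delta R(\hat f)$. We have $\Delta R(f)\le u_N$. By (MA2) and Jensen's inequality, $\mathbb E\mathbb P_{\hat f,f}\le C''x^{1/\kappa}+u_N$. Since also $\log N=o(Nx_N)$,
$$x\le(1+8\gamma)\Big\{\frac{\alpha C''}4x^{1/\kappa}+\mathcal I\Big\}+o(x_N),\qquad \mathcal I=\frac1n\int_\alpha^\gamma\Lambda_f\Big(\frac{n\varepsilon^2}2\Big)\frac{d\varepsilon}{\varepsilon^2}.\tag{5.4}$$

In (3.2), take $u=1/t$ if $q=0$, and $u=(qC'/t)^{1/(1+q)}$ otherwise. As $t\to\infty$, (CA1) gives
$$\Lambda_f(t)\le(1+o(1))\begin{cases}C'\log t&\text{if }q=0,\\(1+q)C'\,\big(t/(qC')\big)^{q/(1+q)}&\text{if }q>0.\end{cases}\tag{5.5}$$

For $q<1$, put $\delta=C''x_N^{1/\kappa}/2$ and choose any $\alpha\sim(1-q)x_N/\delta$. For $q=1$, choose any $\alpha\sim N^{-(1-1/\kappa)/2}\log\log N$. In all cases, $\alpha\to0$, $N\alpha^2\to\infty$ and
$$\frac{\alpha C''}4x_N^{1/\kappa}=\Big(\frac{1-q}2+o(1)\Big)x_N.$$
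Hence (5.5) applies uniformly on the range of integration. We now check that $\mathcal I\le(\frac{1+q}2+o(1))x_N$.

*Case $q=0$.* By (5.1), $N\alpha^2\delta/2\sim C'\log N/(2\kappa-1)$. Moreover, $\log(N\alpha^2)\sim\log(1/\delta)\sim\log N/(2\kappa-1)$. Thus
$$\mathcal I\le(1+o(1))\frac{C'[\log(n\alpha^2/2)+2]}{n\alpha}\sim\frac{\alpha\delta}2\sim\frac{x_N}2.$$

*Case $0<q<1$.* By (5.1) and (5.3), $\alpha\sim b_\delta(\delta)$, that is, $n\alpha^2/2\sim qC'w^{-1-q}$. Thus
$$\mathcal I\le(1+o(1))\frac{(1+q)C'w^{-q}}n\int_\alpha^\infty\Big(\frac\varepsilon\alpha\Big)^{\frac{2q}{1+q}}\frac{d\varepsilon}{\varepsilon^2}
\sim\frac{(1+q)^2C'w^{-q}}{(1-q)n\alpha}\sim\frac{(1+q)\alpha\delta}{2(1-q)}\sim\frac{1+q}2x_N.$$

*Case $q=1$.* Here $\Lambda_f(n\varepsilon^2/2)\le(1+o(1))\varepsilon\sqrt{2C'n}$, so
$$\mathcal I\le(1+o(1))\sqrt{2C'/n}\,\log(1/\alpha)\sim x_N.$$

If $y=x/x_N\ge1$, then $y^{1/\kappa}\le y$, and (5.4) becomes
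$$y\le(1+8\gamma)\Big\{\Big(\frac{1-q}2+o(1)\Big)y+\frac{1+q}2\Big\}+o(1).$$
Consequently,
$$x\le(1+32\gamma_0+o(1))\,x_N.\tag{5.6}$$

#### 5.1.2. Second step: choosing the parameters

We use a standard hold-out argument. Set aside $m=\lceil N/\sqrt{\log N}\rceil$ observations, and let $n=N-m$. Consider the grid
$$\{(1+1/\log N)^{-j}:j\ge0\}\cap[1/N,1/8].$$
For every pair $\alpha\le\gamma$ in this grid, compute the estimator of Theorem 3.4 with $\beta=\gamma$. This gives candidates $f_1,\dots,f_J\in\mathcal N$, with $J=O(\log^4N)$. For each fixed $\gamma_0$ and large $N$, some nonrandom index $j_0$ satisfies (5.6) with $x=\mathbb E\Delta R(f_{j_0})$.

Let $\hat f$ minimize the empirical risk $r'$ of the reserved sample among the candidates. For the finitely many $N$ for which this is undefined, choose $\hat f$ arbitrarily. The construction uses only $N$ and $\mathcal N$.

Let $0<\eta\le1$, and let $\Xi$ be the maximum of the $2J$ variables
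$$\pm\big[\Delta R(f_j)-r'(f_j)+r'(\tilde f)\big]-\eta\,\mathbb P_{f_j,\tilde f}.$$
By (2.2), each such variable $V$ satisfies $\mathbb Ee^{\eta mV}\le1$. Therefore $\mathbb E\Xi\le\log(2J)/(\eta m)$. By the definition of $\hat f$,
$$\Delta R(\hat f)\le\Delta R(f_{j_0})+\eta\big(\mathbb P_{\hat f,\tilde f}+\mathbb P_{f_{j_0},\tilde f}\big)+2\Xi.$$

Put $e_N=(\log(2J)/m)^{\kappa/(2\kappa-1)}$, which is $o(x_N)$ throughout (3.1), and take $\eta=e_N^{1-1/\kappa}$. Then $z=\mathbb E\Delta R(\hat f)$ satisfies
$$z\le x+C''e_N^{1-1/\kappa}\big(z^{1/\kappa}+x^{1/\kappa}\big)+2e_N.$$
Divide by $x_N$, and use $\kappa>1$ and $t^{1/\kappa}\le1+t$. We obtain $z\le(1+32\gamma_0+o(1))x_N$. Since $\gamma_0$ is arbitrary, the theorem follows. □

### 5.2. Proof of Theorem 3.2

**Lemma 5.1.** *Assume (3.1) and fix $0<\gamma\le1/8$. If $q<1$, let $\delta$ be a fixed positive multiple of $x_N^{1/\kappa}$. If $q=1$, let $\delta=N^{-1/(2\kappa)}(\log N)^{-2}$. For large $N$, there is a tree with $\delta_0\le\delta$ that satisfies the conditions of parts 2 and 3 of Lemma 4.1, with $\chi\to0$ and*
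$$G\ge(1-\gamma)^6\omega(\delta)\quad(q<1),\qquad G\ge(1-\gamma)^6x_N\quad(q=1).$$
*If $q<1$, the ratio $m_K/\delta$ does not depend on $N$.*

*Proof.* We take $s=\sqrt{\log N}$ and
$$M_k=\Big\lceil\exp\big(s\mathbb 1_{k=1}+(1+\gamma)^3Nm_kb_k^2/2\big)\Big\rceil,$$
so the condition of part 3 holds. The depth $K$ will be fixed if $q<1$, and $O(\log N)$ if $q=1$. In both cases $\chi\to0$ and
$$\log(K+2)+K\log2+s=o(h_q(2\delta)).$$
For part 2, it therefore suffices to check that
$$(1+\gamma)^3\frac N2\sum_{j\le k}m_jb_j^2\le(1-\gamma)C'h_q(\delta_{k-1}).\tag{5.7}$$

If $q=0$, take $K=1$, $m_1=\delta$ and
$$b_1^2=2(1-\gamma)^6C'\log(1/\delta)/(N\delta).$$
Then $b_1\to0$, (5.7) holds, and $G\sim(1-\gamma)^4\omega(\delta)$.

If $q>0$, put
$$t_k=(1-\gamma)^k\delta,\qquad m_k=t_{k-1}-t_k,\qquad b_k=(1-\gamma)^3b_\delta(t_{k-1}).$$
The $b_k$ are nondecreasing and $\delta_{k-1}\le t_{k-1}$. By (5.2), the left side of (5.7) is at most
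$$(1-\gamma)^3C't_k^{-q}\le(1-\gamma)^2C't_{k-1}^{-q},$$
as required. Since $b_\delta(t_{k-1})\ge(1-\gamma)b_\delta(t_k)$, we also have
$$G\ge(1-\gamma)^5\int_{t_K}^\delta b_\delta.$$

For $0<q<1$, (5.3) and scaling show that a sufficiently large fixed $K$ makes this integral at least $(1-\gamma)\omega(\delta)$. Then $b_K=O(x_N/\delta)\to0$.

For $q=1$, let $K$ be the first index with $t_K\le N^{-1/2}\log N$. Since $\kappa>1$, we have $w=\delta/2>N^{-1/2}\log N$ for large $N$. Hence $b_K=O(1/\log N)$, and the integral is at least $\sqrt{2C'/N}\log(w/t_K)\sim x_N$. □

To prove the theorem, choose $\gamma$ with $(1-\gamma)^8\ge\sqrt\zeta$.

For $q<1$, take $\delta=C''(\zeta x_N)^{1/\kappa}/2$. By (5.1), $\omega(\delta)\ge\sqrt\zeta\,x_N$. Thus, for every $q\le1$, Lemma 5.1 gives
$$G\ge\zeta x_N/(1-\gamma).$$
The condition $2\delta_0\le C''G^{1/\kappa}$ follows from the choice of $\delta$ when $q<1$. When $q=1$, it follows for large $N$ from $G\ge N^{-1/2}$.

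All three parts of Lemma 4.1 now apply. Since $\delta/N=O(x_N^2)$ and $\chi\to0$, the resulting lower bound is $G-o(x_N)\ge\zeta x_N$. □

### 5.3. Proof of Theorem 3.3

Choose $\gamma$ as in Section 5.2. Put $y=\zeta y_N$ and $\delta=(1-\gamma)C''y^{1/\kappa}$, and take the tree of Lemma 5.1. By (5.1),
$$G\ge(1-\gamma)^7\sqrt\zeta\,y_N\ge y/(1-\gamma).$$
Since $\kappa>1$, we have $y=o(m_K)$. Choose $E\subset\mathcal X_0$ with $\mu(E)=y$. We use the distribution $\mathbb P_0$ and the model
$$\mathcal F=\{0\}\cup\{f_v+\mathbb 1_E:\ v\text{ a node}\}.$$

The best function is $0$. Every other function has excess risk $y$, and its distance from $0$ is at most $\delta+y\le C''y^{1/\kappa}$ for large $N$. Thus (MA2) holds.

For $\delta_k\le u<\delta_{k-1}$, the function $0$ and the functions of depth at most $k$ form a $u$-net of size at most $(K+2)M_1\cdots M_k$. For $\delta_0\le u<2\delta_0$ we use $\{0,\mathbb 1_E\}$, and for larger $u$ we use $\{0\}$. Thus (CA1) holds. Moreover,
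$$\log|\mathcal F|\le C'h_q(m_K)=O(Nx_N^2/\delta)=o(Nx_N).$$

A leaf function $f_\sigma+\mathbb 1_E$ is at distance at least $(1-\gamma)m_K>u_N$ from every other element of $\mathcal F$. Hence every $u_N$-net contained in $\mathcal F$ contains all the leaf functions.

Put $T_\sigma=N^{-1}\sum_if_\sigma(X_i)(2Y_i-1)$. Under $\mathbb P_\sigma^{\otimes N}$, it has mean $G$ and variance at most $\delta/N=o(G^2)$. The event
$$\max_\sigma T_\sigma\ge(1-\gamma/2)G$$
therefore has $\mathbb M_N$-probability tending to one. By Lemma 4.1 and Pinsker's inequality, the same is true under $\mathbb P_0^{\otimes N}$.

The empirical risk of $f_\sigma+\mathbb 1_E$ minus that of $0$ equals $N^{-1}\sum_i\mathbb 1_E(X_i)-T_\sigma$. Since $Ny\to\infty$, the first term is $(1+o(1))y$ in probability, and $y\le(1-\gamma)G$. With probability tending to one, some leaf function thus has smaller empirical risk than $0$. Hence $\mathbb E\Delta R(\hat f)\ge(1-o(1))\zeta y_N$. Applying this with a slightly larger $\zeta$ proves the theorem. □

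### 5.4. Proof of Theorem 3.4

In the first two steps we use the notation of Section 2, with $d\le2$ and $g=g(\beta)$. Fix $a\ge0$, and let $\mathcal Q$ be the convex set of laws $Q$ on $\{0,1\}^{\mathcal S}$ such that
$$Q(z_f\ne z_{f'})\le d(f,f')+a\qquad(f,f'\in\mathcal S).$$
The vector $z$ will be the vector of losses.

#### 5.4.1. First step: one observation

**Lemma 5.2.** *Let $(A,U)$ take values in $\mathcal S\times\{0,1\}^{\mathcal S}$ and be independent of $B$. Suppose that the law of $U$ belongs to $\mathcal Q$. Let $A'$ be a copy of $A$ independent of everything else. For every nonnegative nondecreasing function $s$ on $[\alpha,\beta]$,*
$$\mathbb E\Big[U_{A'}-U_A-\frac{g\alpha}2d(A',A)\Big]\le\frac{g\beta a}2+\int_\alpha^\beta\Big[\frac{I(U;W_{s(\varepsilon)})}{\varepsilon^2}+gD(s(\varepsilon))\Big]d\varepsilon+\frac{I(U;A)}\beta.$$

*Proof.* Take a partition $\alpha=\varepsilon_1<\dots<\varepsilon_K=\beta$, with $K=1$ if $\alpha=\beta$. Let $\mathcal G_0$ be trivial. For $1\le k<K$, let $\mathcal G_k$ be generated by $(W_t)_{t\le s(\varepsilon_k)}$. Let $\mathcal G_K=\sigma(A,W)$.

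For a fixed vector $z$, define
$$\ell_k(z)=\mathbb E[z_A\mid\mathcal G_k],\qquad \Gamma_k(z)=\sum_{j=1}^k\varepsilon_j\big(\ell_{j-1}(z)-\ell_j(z)\big).$$
Put $c_k=1/\varepsilon_k-1/\varepsilon_{k+1}$ for $k<K$, and $c_K=1/\beta$. Since $\sum_{k\ge j}c_k=1/\varepsilon_j$,
$$\mathbb E[U_{A'}-U_A]=\mathbb E[\ell_0(U)-\ell_K(U)]=\sum_kc_k\,\mathbb E\Gamma_k(U).\tag{5.8}$$

Let $U'$ be a copy of $U$ independent of everything else. Then $\mathbb E\Gamma_k(U')=0$. Summation by parts and $0\le\ell_j\le1$ give $\Gamma_k\le\varepsilon_k\le\beta$. Apply (2.1) to the joint law of $U$ and $\mathcal G_k$, with the product of the marginals as reference measure. By (2.2),
$$\mathbb E\Gamma_k(U)\le I(U;\mathcal G_k)+g\,\mathbb E\Gamma_k(U')^2.\tag{5.9}$$
Here $I(U;\mathcal G_k)=I(U;W_{s(\varepsilon_k)})$ for $k<K$, and $I(U;\mathcal G_K)=I(U;A)$.

Let $V_k=\mathbb E(U'_A-\ell_k(U'))^2$, so that $V_K=0$. Orthogonality of martingale increments gives
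$$\sum_kc_k\,\mathbb E\Gamma_k(U')^2=\sum_j\varepsilon_j(V_{j-1}-V_j)=\alpha V_0+\sum_{k=1}^{K-1}(\varepsilon_{k+1}-\varepsilon_k)V_k.\tag{5.10}$$
Let $A_k$ be a conditionally independent copy of $A$ given $\mathcal G_k$. Since $U'$ is independent of $(A,A_k)$ and has its law in $\mathcal Q$,
$$V_k=\tfrac12\mathbb E(U'_A-U'_{A_k})^2\le\tfrac12\mathbb Ed(A,A_k)+\tfrac a2.$$
The first term on the right equals $\frac12\mathbb Ed(A,A')$ for $k=0$, and $D(s(\varepsilon_k))$ for $1\le k<K$.

Combine (5.8)–(5.10) and let the mesh tend to zero. The Riemann sums converge by the monotonicity in Lemma 2.1. □

#### 5.4.2. Second step: summing over the observations

**Lemma 5.3.** *Let $T>0$, let $n'\ge1$, and let $\tau$ be the probability that a Poisson$(T)$ variable exceeds $n'$. There is a randomized rule $\hat f\in\mathcal S$, based on $n'$ independent observations from $Q$, such that for all $Q\in\mathcal Q$ and $f\in\mathcal S$,*
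$$\mathbb E\Big[Qz_{\hat f}-Qz_f-\frac{g\alpha}2d(\hat f,f)\Big]\le\frac{g\beta a}2+\frac1T\int_\alpha^\beta L_f(gT\varepsilon^2)\frac{d\varepsilon}{\varepsilon^2}+\frac{\log|\mathcal S|}{T\beta}+2\tau.\tag{5.11}$$

*Proof.* The randomized rules form a compact convex polytope, and each pair $(Q,f)$ imposes a closed affine constraint. By compactness, it suffices to satisfy finitely many constraints. By the minimax theorem, it then suffices to satisfy their average under an arbitrary finitely supported prior on $(Q,f)$.

Draw $(Q,A)$ from such a prior. Given this pair, draw $U^1,U^2,\dots$ independently from $Q$. Let $B$ be independent of all these variables, and let $\mathcal H_i=\sigma(U^1,\dots,U^i)$. Define
$$J_i(s)=I(A;W_s\mid\mathcal H_i),\qquad D_i(s)=\mathbb E\big\|\psi(A)-\mathbb E[\psi(A)\mid\mathcal H_i,W_s]\big\|^2.$$
Given $A$, the process $W$ is independent of the observations. The chain rule and Lemma 2.1 therefore give
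$$J_i(s)-J_{i+1}(s)=I(U^{i+1};W_s\mid\mathcal H_i),\qquad J_i'(s)=D_i(s)/2.\tag{5.12}$$

Let $A_i'$ be a fresh draw from the law of $A$ given $\mathcal H_i$, and put
$$\mathcal R_i=\mathbb E\Big[Qz_{A_i'}-Qz_A-\frac{g\alpha}2d(A_i',A)\Big].$$
The conditional law of $U^{i+1}$ given $\mathcal H_i$ belongs to $\mathcal Q$, by convexity. For $0\le t\le T$, apply Lemma 5.2 conditionally on $\mathcal H_i$, with
$$s=s_t(\varepsilon)=2g\varepsilon^2(T-t).$$
Using (5.12), we obtain
$$\mathcal R_i\le\frac{g\beta a}2+\int_\alpha^\beta\big[J_i(s)-J_{i+1}(s)+2g\varepsilon^2J_i'(s)\big]\frac{d\varepsilon}{\varepsilon^2}+\frac{I(U^{i+1};A\mid\mathcal H_i)}\beta.\tag{5.13}$$

Let $p_i(t)=e^{-t}t^i/i!$ and $\Phi_\varepsilon(t)=\sum_ip_i(t)J_i(s_t(\varepsilon))$. The functions $J_i$ and $J_i'$ are uniformly bounded, so termwise differentiation gives
$$-\Phi_\varepsilon'(t)=\sum_ip_i(t)\big[J_i(s)-J_{i+1}(s)+2g\varepsilon^2J_i'(s)\big].$$
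This is exactly the Poisson average of the bracket in (5.13). Moreover, $\Phi_\varepsilon(T)=0$, and Lemma 2.1 gives $\Phi_\varepsilon(0)\le\mathbb EL_A(gT\varepsilon^2)$.

For the last term of (5.13), note that $\int_0^Tp_i(t)\,dt\le1$ and $\sum_iI(U^{i+1};A\mid\mathcal H_i)\le\log|\mathcal S|$. Hence
$$\frac1T\int_0^T\sum_ip_i(t)\mathcal R_i\,dt\le\frac{g\beta a}2+\frac1T\int_\alpha^\beta\mathbb EL_A(gT\varepsilon^2)\frac{d\varepsilon}{\varepsilon^2}+\frac{\log|\mathcal S|}{T\beta}.$$

The rule for this prior draws $t$ uniformly on $[0,T]$, draws $i$ from Poisson$(t)$, and outputs $A_i'$. If $i>n'$, which has probability at most $\tau$, it outputs an arbitrary element instead. Changing the output changes the quantity in brackets in (5.11) by at most $2$. This proves the averaged constraint. □

#### 5.4.3. Third step: estimating the distances

We may assume $n\ge\gamma^{-2}$, since otherwise the theorem is trivial for $C\ge2$. Put
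$$m=\lceil\gamma n\rceil\le2\gamma n,\qquad n'=n-m,\qquad T=(1-4\gamma)n,\qquad a=\frac{2\log(2n|\mathcal S|^2)}{\gamma m}.$$
Then
$$1/T\le(1+8\gamma)/n,\qquad(1+\gamma)^2gT\le n/2.\tag{5.14}$$
Since $T\le(1-\gamma)n'$, the Poisson Chernoff bound gives $\tau\le e^{-\gamma^2n'/2}\le C/(\gamma^2n)$.

Let $\bar{\mathbb P}_{f,f'}$ be the frequency of disagreement on $X_1,\dots,X_m$. With $(e_y)$ the canonical basis of $\mathbb R^{\mathcal Y}$, set
$$\psi(f)=\sqrt{\frac{1+\gamma}{2m}}\,\big(e_{f(X_1)},\dots,e_{f(X_m)}\big).$$
Then $d=(1+\gamma)\bar{\mathbb P}_{\cdot,\cdot}\le2$.

Both $(e^\gamma-1)/\gamma$ and $\gamma/(1-e^{-\gamma})$ are at most $1+\gamma$. The binomial Chernoff bounds with parameter $\gamma$ thus show that, with probability at least $1-1/n$, all pairs in $\mathcal S$ satisfy
$$\mathbb P_{f,f'}\le d(f,f')+a,\qquad d(f,f')\le(1+\gamma)^2\mathbb P_{f,f'}+2a.\tag{5.15}$$
On this event, the law of the loss vector $(\mathbb 1_{Y\ne f(X)})_{f\in\mathcal S}$ belongs to $\mathcal Q$.

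We next choose $\nu$, as a function of $X_1,\dots,X_m$, so that
$$\mathbb EL_f(t)\le\Lambda_f\big((1+\gamma)^2t\big)+\frac{2t\log|\mathcal S|}{\gamma m}.\tag{5.16}$$

*Case (3.3).* Let $\nu$ be the image of $\pi$ under $\psi$. By (2.1), every nonrandom $\rho$ satisfies
$$L_f(t)\le\mathrm{KL}(\rho,\pi)+(1+\gamma)t\,\rho\bar{\mathbb P}_{\cdot,f}.$$
Taking expectations and minimizing over $\rho$ proves (5.16).

*Case (3.2).* For each $j\ge1$, choose at most $e^j$ vectors in $\mathcal Y^m$ that cover the restrictions of $\mathcal S$ with the smallest possible normalized Hamming radius $\varrho_j$. Let $\nu_j$ be uniform on their images under the embedding above, and let $\nu=\sum_j\nu_j/(j(j+1))$. This measure is finitely supported, and
$$L_f(t)\le j+2\log(j+1)+(1+\gamma)t\varrho_j.$$
Given $u>0$, take $j=\lfloor H(u,\mathcal S)\rfloor+1$. Assign to each $f'\in\mathcal S$ a point $c(f')$ of a minimal $u$-net, within distance $u$. The exponential moment of a binomial variable gives
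$$\mathbb E\varrho_j\le\mathbb E\max_{f'\in\mathcal S}\bar{\mathbb P}_{f',c(f')}\le(1+\gamma)u+\frac{\log|\mathcal S|}{\gamma m}.$$
Taking the infimum over $u$ proves (5.16).

Now apply the rule of Lemma 5.3 to the loss vectors of the remaining $n'$ observations. To choose this rule measurably, round the right sides of (5.11) up to multiples of $1/n$. The matrix $d$ and the rounded bounds take countably many values, and we fix one valid rule for each value.

On the event (5.15), use (5.11) conditionally on the first $m$ inputs. Off this event, use $R(\hat f)-R(f)\le1$. The coefficient of $\mathbb E\mathbb P_{\hat f,f}$ is at most
$$g\alpha(1+\gamma)^2/2\le(1+8\gamma)\alpha/4.$$
By (5.14) and (5.16), the integral and the term $\log|\mathcal S|/(T\beta)$ give the other two main terms. The contributions of $a$, $\tau$, the rounding, the exceptional event and the last term of (5.16) total at most $C\log(2n|\mathcal S|)/(\gamma^2n)$. □

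### 5.5. Proof of Theorem 3.5

Let $u_N=N^{-1/(1+q)}$, and let $\mathcal S$ be an indexed family of $\lceil Ne^{C'h_q(u_N)}\rceil$ independent draws from $\pi$. Then $u_N=o(x_N)$ and $\log|\mathcal S|=o(Nx_N)$. With probability at least $1-e^{-N}$, some $f\in\mathcal S$ satisfies $\mathbb P_{f,\tilde f}\le u_N$. For this $f$, the function (3.3) satisfies
$$\Lambda_f(t)\le C'h_q(u)+tu+tu_N\qquad(0<u\le1).$$
The last term contributes at most $u_N$ to $\mathcal I$, and the first two give (5.5). Section 5.1 therefore applies conditionally on $\mathcal S$, with (3.3) in place of (3.2). The countable choice of rules in Section 5.4.3 also makes the estimator measurable in $\mathcal S$.

The last assertion of the theorem follows from part 2 of Lemma 4.1. □

### 5.6. Proof of Lemma 4.1

*Part 1.* Off $\mathcal X_0$, the signal $\theta_\sigma$ is positive exactly where $f_\sigma=1$. Thus $f_\sigma$ is a Bayes classifier, and every classifier $f$ satisfies
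$$\Delta R(f)=G-\mu(f\theta_\sigma)+\mu(f\mathbb 1_{\mathcal X_0}).\tag{5.17}$$
Let $j$ be the length of the longest common prefix of $v$ and $\sigma$. The distance between $f_v$ and $f_\sigma$ is at most $2\delta_j$. By independence of the coordinates and monotonicity of the signals,
$$\Delta R(f_v)=(1-\gamma)\sum_{k>j}m_kb_k\ge G\,\delta_j/\delta_0.$$
Hence
$$2\delta_j\le(\delta_j/\delta_0)\,C''G^{1/\kappa}\le C''[\Delta R(f_v)]^{1/\kappa}.$$

*Part 2.* Truncating a node at depth $k$ moves its classifier by at most $\delta_k$. For $\delta_k\le u<\delta_{k-1}$, the nodes of depth at most $k$ therefore give a $u$-net of size at most $(K+1)M_1\cdots M_k$. For $u\ge\delta_0$, the root suffices. This proves (CA1).

Let the prior choose a depth uniformly, and then a node of that depth uniformly. Every ball of radius $\delta_k$ centred in the model has mass at least $1/((K+1)M_1\cdots M_k)$, including for $k=0$. Every such ball of radius $2\delta_0$ has mass one. This proves (3.4).

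*Part 3.* We begin with a soft-covering computation, in the form used for channel resolvability (see [9]). Let $n=N+\lceil\gamma N\rceil\le(1+\gamma)^2N$. For a leaf $\sigma$, put
$$\mathcal L_k=\prod_{i\le n:\ X_i\in\mathcal X_1\cup\dots\cup\mathcal X_k}\big[1+(2Y_i-1)\theta_\sigma(X_i)\big],\qquad \mathcal L_0=1.$$

Under $\mathbb P_\sigma^{\otimes n}$, condition on the labels, on the regions containing the inputs, and on the coordinates indexed by prefixes of $\sigma$. All other coordinates remain independent Bernoulli$(\gamma)$. If a leaf $\sigma'$ has longest common prefix of length $k$ with $\sigma$, then $d\mathbb P_{\sigma'}^{\otimes n}/d\mathbb P_0^{\otimes n}$ has conditional mean $\mathcal L_k$. The proportion of such leaves is at most $1/(M_1\cdots M_k)$.

By symmetry, Jensen's inequality and $\log(1+y)\le y^\gamma/\gamma$,
$$\mathrm{KL}(\mathbb M_n,\mathbb P_0^{\otimes n})\le\mathbb E_\sigma\log\Big(1+\sum_{k=1}^K\frac{\mathcal L_k}{M_1\cdots M_k}\Big)\le\frac1\gamma\sum_{k=1}^K\frac{\mathbb E_\sigma\mathcal L_k^\gamma}{(M_1\cdots M_k)^\gamma}.$$
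For $|\theta|\le\gamma$, Taylor's formula gives
$$\frac{(1+\theta)^{1+\gamma}+(1-\theta)^{1+\gamma}}2\le1+\frac{\gamma(1+\gamma)}{2(1-\gamma)}\theta^2.$$
Since $\mu(\theta_\sigma^2\mathbb 1_{\mathcal X_j})=(1-\gamma)m_jb_j^2$, it follows that
$$\mathbb E_\sigma\mathcal L_k^\gamma\le\exp\Big(\frac{n\gamma(1+\gamma)}2\sum_{j\le k}m_jb_j^2\Big)\le e^{-\gamma s}(M_1\cdots M_k)^\gamma.$$
Thus $\mathrm{KL}(\mathbb M_n,\mathbb P_0^{\otimes n})\le\chi$. The same bound holds for the first $N$ observations.

Now draw $\sigma$ uniformly, and let $\bar\theta_i$ be the posterior mean of $\theta_\sigma$ after $i$ observations. The predictive law of the next observation has marginal $\mu$ and signal $\bar\theta_i$. By Pinsker's inequality at each input, its divergence from $\mathbb P_0$ is at least $\mu\bar\theta_i^2/2$. Since $(\bar\theta_i)$ is a martingale, $\mathbb E\mu\bar\theta_i^2$ is nondecreasing in $i$. The chain rule yields
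$$\chi\ge\frac12\sum_{i=N}^{n-1}\mathbb E\mu\bar\theta_i^2\ge\frac{\gamma N}2\,\mathbb E\mu\bar\theta_N^2.$$

The signals vanish outside a set of mass $\delta_0/\gamma$. By the Cauchy–Schwarz inequality, every estimator based on $N$ observations satisfies
$$\mathbb E\mu(\hat f\theta_\sigma)=\mathbb E\mu(\hat f\bar\theta_N)\le\sqrt{\frac{\delta_0}\gamma\cdot\frac{2\chi}{\gamma N}}.$$
Substituting in (5.17) completes the proof. □
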